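# Selective-Unbiased Estimation After Model Selection: Existence and Achievability of the Selective Cramér-Rao Bound for Sparse Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**—When a model is chosen from the data, the estimates of its parameters are biased by that choice. The selective Cramér-Rao bound (CRB) of Meir and Routtenberg limits the accuracy of estimators that remove this bias conditionally on each selected support. The usual constructions of such estimators need held-out data, added noise, or a single trusted model. In this paper, we ask whether sparsity alone can replace these resources, and show that it can. For the Gaussian linear model with a deterministic selection rule and an unknown support, we construct exactly selective-unbiased estimators. On a polyhedral selection region, the critical order of their moments is an integer given by the large-signal limit of the selective Fisher information. We apply the theory to thresholded least squares with $M$ generic regressors and sparsity level $s\ge2$. Selective-unbiased estimators exist if and only if $M\ge s+1$, and can have finite variance if and only if $M\ge s+2$. They can attain the selective CRB at high signal-to-noise ratio (SNR) if and only if $M\ge 2s+2$. With orthonormal regressors, none exists.

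**Index Terms**—Selective unbiasedness, selective Cramér-Rao bound, estimation after model selection, sparse vector estimation, union of subspaces

## I. Introduction

In regression, source localization, and sparse recovery, one observation vector is commonly used twice: to decide which parameters are present, and to estimate them. Meir and Routtenberg [1] formalized this procedure for a deterministic vector with an unknown support. They call an estimator *selective-unbiased* if the selected parameters are estimated without bias given each outcome of the selection, and they derived the selective CRB on its error.

This leaves open whether any estimator satisfies the definition. Classical results suggest a negative answer. For example, the mean of the normal population with the largest observation has no unbiased estimator when the means are unrestricted [2], [3]. The sparse setting of [1] is different, since its parameter set is a union of subspaces. Under each support, some directions of the observation carry only noise, and they could act as a randomization of the selection rule. The difficulty is that the estimator does not know which directions these are. It must be unbiased for all supports at once, including when the selected support is wrong.

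We therefore ask: *for which deterministic selection rules does sparsity make selective-unbiased estimation possible, and when can the selective CRB then be attained?*

### A. Summary of results

We show that a selective-unbiased estimator exists whenever almost no normal to the boundary of a selection region is itself an admissible signal (Theorem 1). For a polyhedral region, we define an integer index $\nu$ through the selective Fisher information matrix (FIM). The signal has a conditionally unbiased estimator with finite $p$th moments if and only if $p<\nu$ (Theorem 2). If the index remains at least three for sums of two admissible signals, then one estimator asymptotically matches the best estimator that knows the support (Theorem 3).

For thresholded least squares (LS) with a generic dictionary and $s\ge2$, these results give the following classification (Theorem 4).

| Number of regressors | Selective-unbiased estimators |
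|---|---|
| $M=s$ | None exists. |
| $M=s+1$ | They exist, but all have infinite mean-squared error (MSE). |
| $s+2\le M\le 2s$ | The MSE can be finite, but it must grow linearly along certain rays. |
| $M=2s+1$ | The MSE can be finite, but it exceeds the selective CRB by at least a constant along certain rays. |
| $M\ge 2s+2$ | One estimator has bounded MSE and attains the selective CRB at high SNR. |

We also treat one step thresholding (OST), information criteria, maximum likelihood (ML) support selection, and the Lasso.

### B. Related works

Bounds for estimation after parameter selection and after model selection were developed in [1], [4], [5]. In [1], it is noted that unbiased sparse estimators may be unavailable, and achievability of the selective CRB is left for future work.

Conditionally unbiased estimators are known for two-stage designs, where one Rao-Blackwellizes an independent second sample [6], [7]. Randomized responses were proposed for selective inference in [8], and [9] is a recent review. Fithian, Sun, and Taylor [10] work within one selected model, where the conditional law is a complete exponential family. Lemma 1 below belongs to that single-model setting. Its formula is the classical unbiased estimator of a natural parameter (cf. [11]).

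Without selection, unbiased estimation of sparse vectors was studied by Ben-Haim and Eldar [12] and by Jung *et al.* [13]. The latter observed that sparsity destroys completeness, so that unbiased estimators are not unique. We exploit this freedom.

Our algebraic device is a product of difference operators that annihilates several projections. It is the "switching component" of tomography [14], and is related to the theory of sums of ridge functions [15]. To our knowledge, its use for removing selection bias, the moment criterion, and the thresholds above are new.

### C. Organization and notations

Section II sets up the problem and Section III gives the general results. Section IV applies them to thresholded LS. Section V treats other rules, and Section VI concludes. Proofs are collected in the appendices.

The standard normal density on $\mathbb R^L$ is $\varphi$, and $\mathrm E_\mu$ denotes expectation under $x\sim N(\mu,I_L)$. The orthogonal projections onto a subspace $V$ and its complement are $\Pi_V$ and $\Pi_V^\perp$. The columns of $A$ are $a_m$. Those indexed by $S$ form $A_S$ and span $V_S$. The number of nonzero entries of $\theta$ is $\|\theta\|_0$, and $dS$ is surface measure. A *polyhedron* is a finite intersection of closed half-spaces with nonempty interior. The letter $C$ denotes a finite constant that may change between lines.

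## II. Estimation After Model Selection

We observe
$$x\sim N(A\theta,I_L),\qquad \theta\in\Theta_s=\{\theta\in\mathbb R^M:\|\theta\|_0\le s\}.$$
The dictionary $A\in\mathbb R^{L\times M}$ and the level $s\ge1$ are known, and the known noise variance has been scaled to one. The support $\Lambda$ of $\theta$ is unknown. We write $G=A^TA$.

A deterministic rule $\hat\Lambda$ partitions $\mathbb R^L$ into regions $\mathcal A_k=\{\hat\Lambda=\Lambda_k\}$ with probabilities $\pi_k$. Regions of measure zero are ignored. The selected sets may have more than $s$ elements.

**Definition 1** ([1]). An estimator $\hat\theta$ is *coherent* if it vanishes outside $\hat\Lambda$. It is *selective-unbiased* if, for every $\theta\in\Theta_s$, it is integrable and
$$\mathrm E_{A\theta}[\hat\theta_m\mid\mathcal A_k]=\theta_m\quad\text{for all }k\text{ and all }m\in\Lambda_k. \tag{1}$$

The mean-squared-selected-error (MSSE) matrix is the second moment of $\hat\theta-\theta$ after its unselected entries are set to zero. The selective FIM is $J_k(\theta)=\mathrm{Cov}_{A\theta}(A_\Lambda^Tx\mid\mathcal A_k)$. Suppose that $A_\Lambda$ has full column rank. By [1, Theorem 1], a coherent estimator with finite second moments that obeys (1) for all vectors supported in $\Lambda$ satisfies
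$$\mathrm{MSSE}(\theta)\succeq B_{\rm sCRB}(\theta)=\sum_k\pi_kD_kJ_k^{-1}(\theta)D_k^T. \tag{2}$$
Here $D_k$ embeds $\mathbb R^\Lambda$ in $\mathbb R^M$ and then sets the entries outside $\Lambda_k$ to zero.

It is convenient to work with one region at a time and with the signal $\mu=A\theta$. Let $\mathcal V=V_1\cup\dots\cup V_N$ be any finite union of subspaces of $\mathbb R^L$. The main case is $\mathcal V=A\Theta_s$.

**Definition 2.** Let $\mathcal A$ have positive measure, and let $v\in\mathbb R^L$. A function $g$ is *$(\mathcal A,\mathcal V,v)$-unbiased* if $\mathrm E_\mu[|g|1_{\mathcal A}]<\infty$ and $\mathrm E_\mu[g\mid\mathcal A]=v^T\mu$ for all $\mu\in\mathcal V$.

If $A$ has full column rank, then $\theta_m=v_m^T\mu$, where $v_m$ is the $m$th column of $AG^{-1}$. Thus (1) is a finite list of conditions of this form. If a region is split into finitely many pieces, then unbiased functions on the pieces combine into an unbiased function on the region.

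**Example 1.** Let $A=I_2$ and $s=1$, and select the index of the larger observation. On $\mathcal A=\{x_1>x_2\}$, put $\Delta=x_1-x_2$ and
$$\hat\theta_1=x_1-2\cosh\Big(\frac{x_1^2-x_2^2}{2}\Big)1_{\{\Delta<1\}}+\frac12e^{\Delta^2/4}1_{\{\Delta<2\}}.$$
We have $\mathrm E_\theta[(x_1-\theta_1)1_{\mathcal A}]=\omega$, where $\omega=\int\varphi((\xi,\xi)-\theta)\,d\xi$. In the three exponential terms, substitute $x=(\xi+t,\xi)$, $(\xi,\xi-t)$, and $(\xi+t,\xi-t)$, respectively. This gives
$$\mathrm E_\theta[(\hat\theta_1-\theta_1)1_{\mathcal A}]=\omega\int_0^1(1-e^{t\theta_1})(1-e^{-t\theta_2})\,dt.$$
The right-hand side vanishes whenever $\theta_1\theta_2=0$. Hence the winner's mean can be estimated without selection bias if one of the two means is zero, although we do not know which one.

## III. Selective-Unbiased Estimators

### A. Existence

We begin with the restriction imposed by a single model. For a subspace $W$, define
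$$\rho_W(y)=\Pr(y+\Pi_W^\perp\xi\in\mathcal A),\qquad y\in W,\quad \xi\sim N(0,I_L).$$
For every $\mu\in W$, this is the probability of selection given the sufficient statistic $y=\Pi_Wx$.

**Lemma 1.** *Let $g$ be $(\mathcal A,W,v)$-unbiased. Then $\rho_W$ has a locally integrable weak derivative $\partial\rho_W$ in the direction $\Pi_Wv$, and, for $\mu\in W$,*
$$\mathrm E_\mu[g\mid y,\mathcal A]=g_W^*(y):=v^Ty-\frac{\partial\rho_W(y)}{\rho_W(y)}. \tag{3}$$
*In particular, no such $g$ exists if $\rho_W$ has a jump, in the following sense. Some ball in $W$ is bisected by a hyperplane with normal $w\in W$, $v^Tw\ne0$, and $\rho_W$ vanishes on one half and is bounded away from zero on the other.*

*Proof:* See Appendix A.

By the Rao-Blackwell theorem, $g_W^*$ is the best conditionally unbiased estimator for an oracle that knows $W$. It is generally biased outside $W$.

To obtain one estimator for all of $\mathcal V$, we assume the following conditions.

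- **C.1)** The region $\mathcal A$ is open. Outside a closed set of zero $(L-1)$-dimensional Hausdorff measure, its boundary is locally a $C^1$ hypersurface with $\mathcal A$ on one side. The boundary area within a ball centered at the origin grows at most polynomially with the radius.
- **C.2)** The outward unit normal satisfies $n(y)\notin\mathcal V$ for almost every $y\in\partial\mathcal A$.

Every semialgebraic region satisfies C.1 once it is replaced by the interior of its closure, which changes it by a null set.

**Theorem 1.** *Under Conditions C.1 and C.2, an $(\mathcal A,\mathcal V,v)$-unbiased function exists for every $v$.*

*Proof:* See Appendix B.

The construction rests on two identities. First, the Gauss-Green formula shows that selection bias is a boundary integral:
$$\mathrm E_\mu[v^T(x-\mu)1_{\mathcal A}]=-\int_{\partial\mathcal A}v^Tn(y)\,\varphi(y-\mu)\,dS(y). \tag{4}$$
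Second, let $u_j\perp V_j$, and put $u_{\mathcal J}=\sum_{j\in\mathcal J}u_j$ for $\mathcal J\subseteq\{1,\dots,N\}$. Then
$$\sum_{\mathcal J\ne\emptyset}(-1)^{|\mathcal J|+1}e^{t\mu^Tu_{\mathcal J}}=1-\prod_{j=1}^N\big(1-e^{t\mu^Tu_j}\big)=1,\qquad\mu\in\mathcal V. \tag{5}$$
Condition C.2 allows all the $u_j$ to point into the region. Identity (5) then moves the boundary integral into the interior, where it can be estimated.

### B. Relation between moments and the selective FIM

**Definition 3.** For a polyhedron $P$ and $w\ne0$, the *selective index* is
$$\nu(P,w)=\limsup_{t\to\infty}t^2\,\mathrm{Var}_{tw}(w^Tx\mid P),\qquad \nu(P,\mathcal V)=\inf_{w\in\mathcal V\setminus\{0\}}\nu(P,w).$$

If $P=\mathcal A_k$ and $w=A\theta$, the quantity under the limit is $(t\theta_\Lambda)^TJ_k(t\theta)(t\theta_\Lambda)$. It measures the SNR that remains after conditioning on the selection.

**Proposition 1.** *If $w^Tx$ is bounded above on $P$, then $\nu(P,w)$ is the codimension of the face on which it is maximal. Otherwise, $\nu(P,w)=\infty$.*

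*Proof:* See Appendix C.

**Theorem 2.** *Let $P$ be a polyhedron and $\nu=\nu(P,\mathcal V)$.*

1. *If $\nu\ge2$, then for every $v$ there is a $(P,\mathcal V,v)$-unbiased $g$ with $\mathrm E_\mu[|g|^p1_P]<\infty$ for all $\mu$ and all $1\le p<\nu$. If $\nu\ge3$, it also satisfies*
$$\mathrm E_\mu[(g-v^T\mu)^21_P]\le C(1+\|\mu\|). \tag{6}$$
2. *Let $w\in\mathcal V$ satisfy $v^Tw\neq0$ and $q=\nu(P,w)<\infty$. If $q=1$, no $(P,\mathcal V,v)$-unbiased function exists. If $q\ge2$, every such function has $\mathrm E_\mu[|g|^q1_P]=\infty$ at every $\mu$. The same holds for a finite union of disjoint polyhedra that share the maximum of $w^Tx$ and the index $q$.*

*Hence, for $p\ge1$, the signal $\mu\in\mathcal V$ has an estimator that is unbiased given $P$ and has finite $p$th moments if and only if $p<\nu$.*

*Proof:* See Appendix D, where the estimator is given explicitly.

Since $\nu(P,\mathcal V)=\min_j\nu(P,V_j)$, ignorance of the model costs no moments. The critical order for estimating $\mu$ equals that of the worst single model.

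### C. Adaptation to the unknown support

For $N\ge2$, let $\tau_i(\mu)=\min_{j\ne i}\mathrm{dist}(\mu,V_j)$, and let $\mathcal V+\mathcal V=\bigcup_{i,j}(V_i+V_j)$.

**Theorem 3.** *Let $\nu(P,\mathcal V+\mathcal V)\ge3$. For every $v$ there is a $(P,\mathcal V,v)$-unbiased $\hat g$ such that*
$$\sup_{\mu\in\mathcal V}\mathrm E_\mu[|\hat g-v^T\mu|^{5/2}1_P]<\infty$$
*and, for every $i$,*
$$\mathrm E_\mu\big[(\hat g-g^*_{V_i})^21_P\big]\to0\qquad\text{as }\tau_i(\mu)\to\infty,\ \mu\in V_i.$$

*Proof:* See Appendix E.

## IV. Sparse Vector Estimation

We call $A$ *generic* if every square submatrix of $G$ of order at most $\min\{L,M\}$ is nonsingular. Almost every $A$ is generic. Indeed, $\det(A_R^TA_T)$ is a polynomial in $A$, and it is nonzero when $A_R$ and $A_T$ have the same orthonormal columns in some order.

An explicit example is the dictionary of exponentials $A_{l,m}=r_m^l$ with $0<r_1<\dots<r_M$. Its minors are positive generalized Vandermonde determinants, so the Cauchy-Binet formula shows that it is generic.

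For generic $A$,
$$\|\eta\|_0+\|G\eta\|_0\ge M+1\qquad\text{whenever }1\le\|\eta\|_0\le\min\{L,M\}. \tag{7}$$
Otherwise, a submatrix of $G$ of order $\|\eta\|_0$ would be singular. This is the standard argument for an uncertainty principle, as in [16].

Let $L\ge M$, fix $c>0$, and consider thresholded LS:
$$\hat\Lambda=\{m:|z_m|>c\},\qquad z=G^{-1}A^Tx. \tag{8}$$
By the *high-SNR limit* we mean that the support $\Lambda$ is fixed, $|\Lambda|=s$, and $\min_{m\in\Lambda}|\theta_m|\to\infty$. The oracle CRB, $B_{\rm o}$, is $G_{\Lambda\Lambda}^{-1}$ padded with zeros.

**Theorem 4.** *Let $A$ be generic, and let $\mathcal U$ be the class of coherent selective-unbiased estimators for the rule (8).*

1. *If $1\le p<M-s+1$, some member of $\mathcal U$ has finite $p$th moments at every $\theta$. If $s\ge2$, no member has a finite moment of order $M-s+1$ at any $\theta$.*

*In the remaining parts, let $M\ge s+2$.*

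2. *In the high-SNR limit, $B_{\rm sCRB}\to B_{\rm o}$.*
3. *If $M\ge2s+2$, one member of $\mathcal U$ has bounded MSE on $\Theta_s$ and satisfies $\mathrm{MSSE}\to B_{\rm o}$ and $\mathrm{MSE}\to B_{\rm o}$ in the high-SNR limit, for every $\Lambda$.*
4. *If $M\le2s+1$, then for every $\Lambda$ of size $s$ there are a vector $\bar\theta$ with support $\Lambda$ and constants $\delta,t_0>0$ such that every member of $\mathcal U$ satisfies*
$$\mathrm{Tr}\big(\mathrm{MSSE}(t\bar\theta)-B_{\rm sCRB}(t\bar\theta)\big)\ge\begin{cases}\delta t,&M\le2s,\\ \delta,&M=2s+1,\end{cases}\qquad t\ge t_0. \tag{9}$$
*The linear order is sharp, since some member of $\mathcal U$ has $\mathrm{Tr}\,\mathrm{MSE}(\theta)\le C(1+\|\theta\|)$.*

*Proof:* See Appendix F.

The second threshold has a geometric explanation. When $M\le2s$, two sparse signals can differ by a large multiple of the normal to a facet. Given the selection, the observations from one signal then concentrate in a thin layer that the other signal also visits. An unbiased estimator must be large on this layer. The selective CRB is local and does not detect this effect.

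## V. Examples

The propositions of this section are proved in Appendix G.

### A. One step thresholding and information criteria

These are the two families of rules used in the examples of [1]. OST selects $\{m:|a_m^Tx|>c\}$, where $\|a_m\|=1$ and $c>0$. The generalized information criterion (GIC) with penalty $\gamma>0$ minimizes $\|\Pi_{V_S}^\perp x\|^2+\gamma|S|$ over a list of supports.

**Proposition 2.** *No selective-unbiased estimator exists in either of the following cases:*

1. *OST, with any dictionary and any $s\ge1$.*
2. *GIC, when $A$ has full column rank and the list contains $S$ and $S\setminus\{m\}$ for some $m\in S$ with $|S|\le s$.*

For these rules, the unbiased bound (2) is a statement about an empty class if unbiasedness is required on all of $\Theta_s$. The biased selective CRB of [1] is unaffected. For orthonormal columns, (8) coincides with OST, so Theorem 4 fails without a genericity assumption.

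### B. Maximum likelihood selection

Let $s<M\le L$. The ML rule selects the set $S$ of size $s$ that maximizes $\|\Pi_{V_S}x\|$. Its regions have quadric boundaries.

**Proposition 3.** *For almost every $A$, the ML rule admits a coherent selective-unbiased estimator. If $A$ has orthonormal columns and $s\ge2$, it admits none.*

### C. The Lasso

Consider the minimization of $\frac12\|x-A\theta\|^2+\lambda\|\theta\|_1$ with fixed $\lambda>0$. Here $L<M$ is allowed. As in [17], we condition on the active set $S$ and its signs $\chi$, and we estimate $G_{SS}^{-1}A_S^T\mu$. This target equals $\theta_S$ whenever $S\supseteq\Lambda$. Let $P_{S,\chi}$ be the closure of the corresponding region. We assume that it has nonempty interior and that $1\le|S|\le L$.

**Proposition 4.** *Let $A$ be generic and $s\le\min\{L,M\}$. If $|S|\le s$, no entry of the target has an estimator that is unbiased on $\Theta_s$ given $P_{S,\chi}$. If $|S|>s$, then*
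$$\nu(P_{S,\chi},A\Theta_s)\ge|S|-s+1,$$
*with equality for some $\chi$ when $L\ge M$.*

Thus, when the Lasso selects at least $s+1$ variables, its selection bias can be removed exactly. When it selects at least $s+2$, this can be done with finite variance. Both positive statements remain true without conditioning on the signs.

### D. Discussion

The estimators above are explicit, but they are not efficient algorithms. Identity (5) has $2^N-1$ terms, with $N=\binom Ms$, and we have not controlled how the constants depend on $A$. The results identify the fundamental limits for a fixed dictionary.

The sparsity level and the noise variance must be known. The high-SNR statements concern supports of size exactly $s$. This restriction is natural, since at smaller supports the CRB differs from the oracle CRB even without selection [12], [13].

## VI. Conclusion

Sparsity can make exact selective unbiasedness possible after a deterministic selection rule. On polyhedral regions, the large-signal limit of the selective FIM determines which moments an unbiased estimator of the signal can have. For thresholded LS with a generic dictionary and $s\ge2$, the thresholds for existence, finite variance, and high-SNR achievability of the selective CRB are $M=s+1$, $s+2$, and $2s+2$.

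Open topics include low-complexity constructions, unknown noise variance, and the critical moment for general nonconvex regions. In particular, Proposition 3 does not decide whether finite variance is possible after ML selection.

## Appendix A: Proof of Lemma 1

Put $u=\Pi_Wv$ and $m(y)=\mathrm E[(g-v^Ty)1_{\mathcal A}\mid y]$. The function $m$ does not depend on $\mu\in W$. Unbiasedness gives
$$\mathrm E_\mu[m]=-\mathrm E_\mu[u^T(y-\mu)\rho_W(y)]=-\frac{d}{dt}\mathrm E_{\mu+tu}[\rho_W]\Big|_{t=0},\qquad\mu\in W.$$
We integrate this identity along $u$. Fubini's theorem applies because $\mathrm E_\mu|m|$ is finite on $W$ and therefore continuous. For each $t$, we find that
$$\rho_W(y+tu)-\rho_W(y)+\int_0^tm(y+t'u)\,dt'$$
has mean zero for all $\mu\in W$. By completeness of the Gaussian location family, it vanishes almost everywhere. Hence $\partial\rho_W=-m$ weakly, which proves (3).

A function with a locally integrable weak derivative along $u$ has a version that is absolutely continuous on almost every line parallel to $u$. This excludes a jump, because $u^Tw=v^Tw\neq0$. ∎

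## Appendix B: Proof of Theorem 1

Let $y_0$ be a regular boundary point with $n(y_0)\notin\mathcal V$, and set $u_j=-\Pi_{V_j}^\perp n(y_0)$. Then $n(y_0)^Tu_{\mathcal J}<0$ for every nonempty $\mathcal J$. Hence there are a boundary neighborhood $\Gamma$ of $y_0$ and $0<\epsilon\le1/N$ such that each map $(y,t)\mapsto y+tu_{\mathcal J}$ is a $C^1$ diffeomorphism from $\Gamma\times(0,\epsilon)$ onto an open subset of $\mathcal A$.

By C.2, countably many such neighborhoods cover almost all of $\partial\mathcal A$. Reduce them to disjoint Borel pieces, each with its own $u_j$ and $\epsilon$. On each piece, push the measure
$$(-1)^{|\mathcal J|+1}\epsilon^{-1}\,v^Tn(y)\,\varphi(y)\,dS(y)\,dt$$
forward by the corresponding map. Then sum over $\mathcal J$ and over the pieces.

Every summand is absolutely continuous and is carried by $\mathcal A$. Since $\|tu_{\mathcal J}\|\le1$, the integral of $e^{\mu^Tx}$ against the sum of the total variations is at most
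$$2^N\|v\|e^{\|\mu\|}\int_{\partial\mathcal A}e^{\mu^Ty}\varphi(y)\,dS<\infty.$$
The sum therefore has a density $h\varphi$, where $\mathrm E_\mu|h|<\infty$ for all $\mu$.

By (5) and the identity $\varphi(x-\mu)=\varphi(x)e^{\mu^Tx-\|\mu\|^2/2}$,
$$\mathrm E_\mu[h]=\int_{\partial\mathcal A}v^Tn(y)\,\varphi(y-\mu)\,dS,\qquad\mu\in\mathcal V.$$
Together with (4), this shows that $g=v^Tx+h$ is unbiased. ∎

## Appendix C: Proof of Proposition 1

We use Hoffman's bound [18]: the distance from a point to the nonempty solution set of finitely many linear inequalities is at most a constant times the largest violation.

Suppose that $w^Tx$ is maximal on a face $F$ of codimension $q$. Put $r(x)=\max_{x'\in P}w^Tx'-w^Tx$. We claim that, for every $a\in\mathbb R^L$ and $k\ge0$,
$$\lim_{t\to\infty}t^q\int_P(tr)^ke^{-tr}\varphi(x-a)\,dx=C_a\Gamma(q+k),\qquad C_a>0, \tag{10}$$
where $\Gamma$ is the gamma function.

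Write $x=x_1+\xi/t$, where $x_1$ is in the affine hull of $F$ and $\xi$ is in its $q$-dimensional normal space. Then $tr=-w^T\xi$. On $P$, Hoffman's bound gives $\|\xi\|\le t\,\mathrm{dist}(x,F)\le C\,tr$. Also, $\varphi(x-a)$ is bounded by a Gaussian function of $x_1$ alone. These bounds justify dominated convergence.

The indicator of $P$ converges almost everywhere to $1_F(x_1)1_K(\xi)$, where $K$ is the cone defined by the constraints that are active throughout $F$. This cone has nonempty interior, and the volume of $\{\xi\in K:-w^T\xi\le u\}$ is a positive multiple of $u^q$. This proves (10).

Under $\mu=tw$, the conditional density on $P$ is proportional to $e^{-tr}\varphi$. Taking $a=0$ and $k=0,1,2$ in (10) gives $\mathrm{Var}(tr\mid P)\to q(q+1)-q^2=q$.

If $w^Tx$ is unbounded above on $P$, then $\mathrm E_{tw}[w^Tx\mid P]\to\infty$. Its derivative in $t$ is the conditional variance, which therefore cannot be $O(t^{-2})$. ∎

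## Appendix D: Proof of Theorem 2

We first give a quantitative form of the construction, which is also needed in Appendices E and F.

**Lemma 2.** *Let $W_0\subseteq W_1\cap\dots\cap W_N$ be subspaces, let $\mathcal W=\bigcup_{j\ge1}W_j$, and suppose that $\nu=\nu(P,\mathcal W)\ge2$. Let $Z$ be the union of the faces of $P$ of codimension at least $\nu$, and put*
$$d(x)=\min\big\{\mathrm{dist}(x,Z),\ (1+\mathrm{dist}(x,W_0))^{-1}\big\},$$
*with $\mathrm{dist}(x,\emptyset)=\infty$. For every bounded Borel function $\beta$ on $\partial P$, there is a function $h$, vanishing outside $P$, such that $|h|\le C/d$ and*
$$\mathrm E_\mu[h]=\int_{\partial P}\beta(y)\varphi(y-\mu)\,dS,\qquad\mu\in\mathcal W. \tag{11}$$
*Moreover, $h(x)=0$ unless $\|x-y\|\le d(x)$ for some $y\in\partial P$ with $\beta(y)\ne0$.*

*Proof.* Write $P=\{x:\ell_l(x)\ge0\text{ for all }l\}$, where $\ell_l(x)=c_l-n_l^Tx$ and $n_l$ is the outward unit normal of the $l$th facet. For a set $I$ of facets, let $F_I=\{x\in P:\ell_l(x)=0,\ l\in I\}$. There is $H\ge1$ such that, for all $y\in P$ and all nonempty $I$:

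- If $F_I\ne\emptyset$, then $\mathrm{dist}(y,F_I)\le H\max_{l\in I}\ell_l(y)$, by Hoffman's bound.
- If $F_I=\emptyset$, then $\max_{l\in I}\ell_l(y)\ge1/H$, because a bounded linear program attains its minimum.

For $y\in\partial P\setminus Z$, let $I(y)=\{l:\ell_l(y)\le d(y)/(2H)\}$. Since $d\le1$, the face $F_{I(y)}$ is nonempty and is closer to $y$ than $Z$ is. Its codimension is therefore less than $\nu$.

*Directions.* For each such set $I$ and each $j$, there is a unit vector $u_{I,j}\perp W_j$ with $n_l^Tu_{I,j}<0$ for all $l\in I$. Otherwise, by separation, zero lies in the convex hull of the vectors $\Pi_{W_j}^\perp n_l$, $l\in I$. Some convex combination $w=\sum_{l\in I}\alpha_ln_l$ then belongs to $W_j$.

On $P$ we have $w^Tx\le\sum\alpha_lc_l$, with equality on $F_I$ and strict inequality in the interior. Hence $w\ne0$, and Proposition 1 gives $\nu(P,w)<\nu$. This is a contradiction.

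*Construction.* Put $u_{I,\mathcal J}=\sum_{j\in\mathcal J}u_{I,j}$ and $\epsilon(y)=d(y)/(2HN)$. For $I=I(y)$ and $0<t<\epsilon(y)$, the point $x=y+tu_{I,\mathcal J}$ belongs to $P$. Indeed, the slacks indexed by $I$ increase, and the other slacks exceed $Nt$ at $y$.

Let $\Gamma_{l,I}$ consist of the points $y\notin Z$ of facet $l$ with $I(y)=I$. For $l\in I$, the map $(y,t)\mapsto x$ is affine, with Jacobian $|n_l^Tu_{I,\mathcal J}|>0$. Define
$$h(x)=\sum_{I}\sum_{l\in I}\sum_{\mathcal J\ne\emptyset}\frac{(-1)^{|\mathcal J|+1}\beta(y)\varphi(y)}{\epsilon(y)\,|n_l^Tu_{I,\mathcal J}|\,\varphi(x)}\,1_{\{y\in\Gamma_{l,I},\ 0<t<\epsilon(y)\}}, \tag{12}$$
where, in each term, $t=\ell_l(x)/|n_l^Tu_{I,\mathcal J}|$ and $y=x-tu_{I,\mathcal J}$. The sets $\Gamma_{l,I}$ partition $\partial P$ up to a set of zero area. A change of variables and (5) therefore give (11).

*Bounds.* In every nonzero term, $\|x-y\|\le d(y)/2$. The function $d$ is 1-Lipschitz, so $d(y)/2\le d(x)\le3d(y)/2$. Since $x-y\perp W_0$,
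$$\log\frac{\varphi(y)}{\varphi(x)}=(x-y)^Ty+\tfrac12\|x-y\|^2\le\tfrac12d(y)\,\mathrm{dist}(y,W_0)+\tfrac18\le1.$$
The sum in (12) is finite, so both remaining assertions follow. ∎

We also note that
$$\sup_\mu\mathrm E_\mu[\mathrm{dist}(x,Z)^{-p}]<\infty,\qquad 0<p<\nu. \tag{13}$$
This holds because $Z$ lies in finitely many affine subspaces of codimension at least $\nu$.

*Part 1.* Apply Lemma 2 with $W_j=V_j$, $W_0=\{0\}$, and $\beta=v^Tn$. By (4), the function $g=v^Tx+h$ is unbiased. Since
$$|h|\le C\big(1+\|x\|+\mathrm{dist}(x,Z)^{-1}\big),$$
the moment claim follows from (13).

Furthermore, $h$ vanishes unless $\mathrm{dist}(x,\partial P)\le(1+\|x\|)^{-1}$. Within a unit cube centered at $x_0$, this layer has volume at most $C/(1+\|x_0\|)$. If $\nu\ge3$, the integral of $h^2$ over the cube is thus at most $C(1+\|x_0\|)$. Summing over cubes against the Gaussian density gives (6).

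*Part 2.* Use $r$ from Appendix C. Formula (10) holds by addition for the unions in the statement, so $P$ may denote such a union below. Unbiasedness at $\mu=tw$ gives
$$\int_Pge^{-tr}\varphi\,dx=t\,v^Tw\int_Pe^{-tr}\varphi\,dx\sim C't^{1-q},\qquad C'\ne0. \tag{14}$$
Since $0\in\mathcal V$, the function $g\varphi$ is integrable on $P$. The left-hand side of (14) therefore tends to zero, which excludes $q=1$.

Let $q\ge2$, and suppose that $\mathrm E_\mu[|g|^q1_P]<\infty$ for some $\mu$. The part of the integral with $r>t^{-1/2}$ is $O(e^{-\sqrt t})$. With $q'=q/(q-1)$, Hölder's inequality bounds the other part by
$$\Big(\mathrm E_\mu\big[|g|^q1_{P\cap\{r\le t^{-1/2}\}}\big]\Big)^{1/q}\Big(\int_Pe^{-q'tr}\varphi(x)^{q'}\varphi(x-\mu)^{1-q'}dx\Big)^{1/q'}.$$
The first factor tends to zero. The product of densities in the second factor is a multiple of $\varphi(x-(1-q')\mu)$, so that factor is $O(t^{1-q})$ by (10). The whole integral is thus $o(t^{1-q})$, contradicting (14).

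The final equivalence follows from Part 1, applied to each coordinate, and from Part 2 with $v=w$ for a minimizing $w$. ∎

## Appendix E: Proof of Theorem 3

*Step 1: An estimator with bounded risk.* Partition $\partial P$ into Borel sets $U_i$ on which $V_i$ is a nearest subspace. For each $i$, apply Lemma 2 with $W_0=V_i$, $W_j=V_i+V_j$, and $\beta=v^Tn\,1_{U_i}$, and call the result $h_i$. Then $g=v^Tx+\sum_ih_i$ is $(P,\mathcal V,v)$-unbiased.

If $h_i(x)\ne0$, then $x$ is within distance one of $U_i$. Hence $\mathrm{dist}(x,V_i)\le\|x-\mu\|+2$ for every $\mu\in\mathcal V$. By Lemma 2 and (13),
$$\sup_{\mu\in\mathcal V}\mathrm E_\mu[|g-v^T\mu|^{5/2}1_P]<\infty. \tag{15}$$

*Step 2: Local Rao-Blackwellization.* Fix $i$, and write $y=\Pi_{V_i}x$ and $f=g-v^Ty$. Partition $V_i$ into congruent cubes $Q$ of diameter one, with centers $y_Q$. Put $\tau_Q=\tau_i(y_Q)$, and keep only the cubes with $\tau_Q\ge100$. Define
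$$\Omega_Q=\big\{x\in P:\ y\in Q,\ \ \|x-y\|\le\tau_Q^{1/2},\ \ \mathrm{dist}(x,\partial P)>\tau_Q^{-1/2},\ \ |f(x)|\le\tau_Q\big\}.$$

For $y\in Q$, let $\bar f(y)=\mathrm E[f\mid y,\Omega_Q]$. This is computed under any $\mu\in V_i$, and is set to zero if $\Pr(\Omega_Q\mid y)=0$. The function $\psi_Q=(f-\bar f)1_{\Omega_Q}$ satisfies $|\psi_Q|\le2\tau_Q$ and has mean zero for $\mu\in V_i$.

*Step 3: Removing the bias under the other models.* Define
$$(T_u\psi)(x)=\psi(x-u)e^{u^Tx-\|u\|^2/2}.$$
Then $T_uT_{u'}=T_{u+u'}$ and $\mathrm E_\mu[T_u\psi]=e^{\mu^Tu}\mathrm E_\mu[\psi]$. Put
$$u_j=-\frac{\Pi_{V_j}^\perp y_Q}{N\tau_Q^{1/2}\|\Pi_{V_j}^\perp y_Q\|},\qquad\tilde\psi_Q=\prod_{j\ne i}(\mathrm{Id}-T_{u_j})\,\psi_Q.$$
The function $\tilde\psi_Q$ has mean zero on all of $\mathcal V$. Since $\|u_{\mathcal J}\|\le\tau_Q^{-1/2}$, it vanishes outside $P$.

Wherever a term of its expansion is nonzero, we have $\|y-y_Q\|\le2$ and $\|x-y_Q\|\le\tau_Q^{1/2}+2$. Thus these sets have bounded overlap as $Q$ varies, and on them
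$$\mathrm{dist}(x,V_i)\le\tau_Q/2\le\tau_i(x). \tag{16}$$
For nonempty $\mathcal J$, we also have $u_{\mathcal J}^Ty_Q\le-\tau_Q^{1/2}/N$ and $u_{\mathcal J}^T(x-y_Q)\le2$. Hence
$$|\tilde\psi_Q-\psi_Q|\le C\tau_Q\exp(-\tau_Q^{1/2}/N). \tag{17}$$

Let $\Psi_i=\sum_Q\tilde\psi_Q$, and define $\hat g=g-\sum_i\Psi_i$. By (16) and (17), the series is dominated by $C\tau_i(x)\le C\|x\|$. It can be integrated term by term, so $\hat g$ is unbiased.

*Step 4: The limit.* Let $\mu\in V_i$, and let $\Omega$ be the union of the sets $\Omega_Q$ for this $i$. On $P$,
$$\hat g-v^Ty=\big(f1_{P\setminus\Omega}+\bar f1_\Omega\big)-\sum_Q(\tilde\psi_Q-\psi_Q)-\sum_{k\ne i}\Psi_k. \tag{18}$$

For $k\ne i$, we have $\tau_k(x)\le\|x-\mu\|$. By (16), $|\Psi_k|\le C\|x-\mu\|$, and $\Psi_k$ vanishes unless $\tau_i(\mu)\le2\|x-\mu\|$. The middle sum in (18) is uniformly bounded by (17), and tends to zero as $\tau_i(y)\to\infty$. The first term is bounded in $L^{5/2}$, uniformly in $\mu\in V_i$, by (15) and Jensen's inequality. This proves the uniform moment bound. It also shows that both sums in (18) tend to zero in $L^2$ as $\tau_i(\mu)\to\infty$.

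In this limit, the value $\tau_Q$ of the cube containing $y$ tends to infinity in probability. The variables $\|x-y\|$ and $f1_P$ are tight, and $\Pr(\mathrm{dist}(x,\partial P)\le\delta)\le C\delta$. Therefore $\Pr(P\setminus\Omega)\to0$.

By Lemma 1, $f^*=g^*_{V_i}-v^Ty$ equals $\mathrm E[f\mid y,P]$. Consequently,
$$\Pr(\Omega\mid y)(\bar f-f^*)=-\mathrm E[(f-f^*)1_{P\setminus\Omega}\mid y].$$
The $L^1$ distance between the first term of (18) and $f^*1_P$ is thus at most $2\mathrm E_\mu[|f-f^*|1_{P\setminus\Omega}]$. This tends to zero by Hölder's inequality. The uniform $L^{5/2}$ bound upgrades the convergence to $L^2$. ∎

## Appendix F: Proof of Theorem 4

Up to null sets, each selection region is a finite union of polyhedra $P=\{x:z_m\in I_m\text{ for all }m\}$, where each $I_m$ is $(-\infty,-c]$, $[-c,c]$, or $[c,\infty)$. For $w=A\eta$, we have $w^Tx=(G\eta)^Tz$. By Proposition 1, $\nu(P,w)$ is either $\|G\eta\|_0$ or infinite. Hence (7) gives
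$$\nu(P,A\Theta_r)\ge M-r+1,\qquad 1\le r\le M. \tag{19}$$

The traces of the MSE and the MSSE of a coherent estimator differ by $\sum_m\theta_m^2\Pr(|z_m|\le c)$. This quantity is bounded and tends to zero at high SNR.

*Part 1.* Existence follows from (19) and Theorem 2, applied on each $P$ to each selected coordinate.

For the converse, let $s\ge2$. Choose an index $m$ and sets $\Lambda,R$ containing it, of sizes $s$ and $s-1$. Take a nonzero $\eta$ supported in $\Lambda$ with $(G\eta)_R=0$. By (7), $\|\eta\|_0=s$ and $\|G\eta\|_0=M-s+1$. In particular, $w=A\eta$ satisfies $v_m^Tw=\eta_m\ne0$.

The region $\{\hat\Lambda=\{m\}\}$ consists of two polyhedra. Since $(G\eta)_m=0$, the function $w^Tx$ has the same finite maximum on both, with index $M-s+1$. Part 2 of Theorem 2 applies.

*Part 2.* Fix $\Lambda$, and put
$$b=G_{\Lambda\Lambda}^{-1}A_\Lambda^Tx,\qquad\zeta=z_{\Lambda^c},\qquad\Xi=G_{\Lambda\Lambda}^{-1}G_{\Lambda\Lambda^c}.$$
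The oracle LS estimator $b$ is independent of $\zeta$, and $z_\Lambda=b-\Xi\zeta$. We extend $b$ by zeros, so that $v_m^T\Pi_{V_\Lambda}x=b_m$ for every $m$.

By Cramer's rule, all entries of $\Xi$ are nonzero. Thus, for signals in $V_\Lambda$, each $(\Xi\zeta)_m$ has a fixed Gaussian density $f_m$. For a polyhedron $P$ as above, regard $\rho=\rho_{V_\Lambda}$ as a function of $b$. A change in $b_m$ affects membership in $P$ only when $z_m$ crosses $\pm c$. Hence $\rho$ is Lipschitz, and
$$|\partial\rho/\partial b_m|\le f_m(b_m-c)+f_m(b_m+c),\qquad m\in\Lambda.$$
For any target $v_j$, formula (3) now gives $\mathrm E[|g^*_{V_\Lambda}-b_j|1_P]\le\mathrm E|\partial\rho|\to0$ at high SNR.

Since $M\ge s+2$, Lemma 2 applies with $N=1$, $W_0=W_1=V_\Lambda$, and $\nu\ge3$. It gives an unbiased function on $V_\Lambda$ whose error is uniformly bounded in $L^{5/2}$. By Lemma 1 and Jensen's inequality, the same is true of $g^*_{V_\Lambda}$. The convergence above therefore holds in $L^2$.

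Assemble these functions into a coherent estimator $\hat\theta^*$. Since also $\mathrm E[b_m^21_{\{|z_m|\le c\}}]\to0$, we obtain
$$\mathrm E\|\hat\theta^*-b\|^2\to0. \tag{20}$$
Its MSSE thus tends to $B_{\rm o}$. It obeys (1) for vectors supported in $\Lambda$, so (2) gives $B_{\rm sCRB}\preceq B_{\rm o}+o(1)$.

Conversely, the law of total covariance gives $\sum_k\pi_kJ_k\preceq G_{\Lambda\Lambda}$. Keep in (2) only the terms with $\Lambda_k\supseteq\Lambda$, and let $\pi$ be their total probability. Convexity of matrix inversion gives $B_{\rm sCRB}\succeq\pi^2B_{\rm o}$, and $\pi\to1$.

*Part 3.* Take the subspaces $V_\Lambda$ with $|\Lambda|=s$. Then $\mathcal V+\mathcal V=A\Theta_{2s}$, whose index is at least three by (19). The distance from $A\theta$ to every other subspace tends to infinity at high SNR.

Apply Theorem 3 on each $P$ to each selected coordinate. This gives $\hat\theta\in\mathcal U$ with bounded MSE, such that $\mathrm E\|\hat\theta-\hat\theta^*\|^2\to0$ for every $\Lambda$. The claim follows from (20).

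*Part 4.* Put $q=1$ if $M\le2s$, and $q=2$ if $M=2s+1$. Choose a nonzero $\eta$ such that $\alpha=G\eta$ is supported in $q$ given indices of $\Lambda^c$, and $\eta$ vanishes at $q-1$ given indices of $\Lambda^c$. This is possible because there are $q$ unknowns and $q-1$ equations. By (7), all other entries of $\eta$ are nonzero and $\|\alpha\|_0=q$.

Let $\bar\theta$ equal $-\eta$ on $\Lambda$ and zero elsewhere. Define
$$\theta^0=t\bar\theta,\qquad\theta^1=\theta^0+t\eta.$$
The vector $\theta^1$ vanishes on $\Lambda$ and has $M-s-q+1\le s$ nonzero entries. Write $\mathrm E_0,\mathrm E_1$ for the expectations under $\theta^0,\theta^1$. Since $\alpha_\Lambda=0$, we have $b_\Lambda\sim N(\theta_\Lambda^0,G_{\Lambda\Lambda}^{-1})$ under both parameters.

Consider $\mathcal A=\{\hat\Lambda=\Lambda\}$. As $t\to\infty$, $\Pr(\mathcal A\mid\zeta)\to1$ uniformly for $\zeta\in[-c,c]^{M-s}$. Under $\theta^0$ and for large $t$, it follows that $\Pr(\mathcal A)$ is bounded away from zero. Moreover, the density of $\zeta$ given $\mathcal A$ lies between two positive constants on this box.

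The likelihood ratio $\ell$ of the two laws conditioned on $\mathcal A$ is proportional to $e^{t\alpha^Tz}$. Therefore
$$\mathrm E_0[\ell^2\mid\mathcal A]\le C\prod_{j:\alpha_j\ne0}\frac{\int_{-c}^ce^{2t\alpha_ju}du}{\big(\int_{-c}^ce^{t\alpha_ju}du\big)^2}\le Ct^q.$$

Let $\hat\theta\in\mathcal U$, and put $\Delta_m=\hat\theta_m-b_m$ for $m\in\Lambda$. We may assume that the MSE at $\theta^0$ is finite. Selective unbiasedness gives $\mathrm E_1[\hat\theta_m\mid\mathcal A]=0$. Conditioning on $\zeta$ gives $\mathrm E_1[b_m\mid\mathcal A]=-t\eta_m+O(1)$. The Cauchy-Schwarz argument of Chapman and Robbins [19] yields
$$\mathrm E_0[\Delta_m^2]\ge\Pr\nolimits_0(\mathcal A)\,\frac{(\mathrm E_1[\Delta_m\mid\mathcal A])^2}{\mathrm E_0[\ell^2\mid\mathcal A]}\ge\delta't^{2-q} \tag{21}$$
for large $t$, with $\delta'>0$.

For $\theta$ supported in $\Lambda$, coherence and (1) give $\mathrm E[\Delta_m]=-\theta_m\Pr(|z_m|\le c)$. The score for $\theta_\Lambda$ is $G_{\Lambda\Lambda}(b-\theta)_\Lambda$. Hence
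$$\mathrm E[\Delta_m(b_m-\theta_m)]=\big[G_{\Lambda\Lambda}^{-1}\nabla_{\theta_\Lambda}\mathrm E[\Delta_m]\big]_m.$$
This does not depend on the estimator and tends to zero at high SNR. Consequently,
$$\mathrm{Tr}\,\mathrm{MSE}(\theta^0)\ge\mathrm{Tr}\,B_{\rm o}+\sum_{m\in\Lambda}\mathrm E_0[\Delta_m^2]+o(1).$$
Together with (21) and Part 2, this proves (9). The linear upper bound follows from (6) and (19). ∎

## Appendix G: Proofs of Propositions 2–4

*Proposition 2.* For OST, sum (1), with weights $\pi_k$, over the regions that select $m$. Then $\hat\theta_m$ is $(\mathcal A,W,a_m)$-unbiased for $\mathcal A=\{|a_m^Tx|>c\}$ and $W=\mathbb Ra_m$. Here $\rho_W(y)=1_{\{|a_m^Ty|>c\}}$ has a jump, which contradicts Lemma 1.

For GIC, put $R=S\setminus\{m\}$, and let $w\in V_S$ be the unit vector along $\Pi_{V_R}^\perp a_m$. Then $v_m^Tw\ne0$. Comparison with $R$ shows that $S$ is never selected when $|w^Tx|<\sqrt\gamma$.

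Consider $x_0=\sqrt\gamma\,w+t\sum_{i\in R}a_i$ for large $t$. Both $S$ and $R$ have criterion value $\gamma|S|$ at $x_0$. A support that does not contain $R$ has an arbitrarily large residual. Any other support containing $R$ has either a larger penalty, or the penalty of $S$ and a positive residual. Near $x_0$, the rule therefore selects $S$ whenever $w^Tx>\sqrt\gamma$. Thus $\rho_{\mathbb Rw}$ has a jump. ∎

*Proposition 3.* The regions are semialgebraic, so it suffices to check C.2. Assume that $A$ is generic. The boundary of the region of $S$ lies in the quadrics $\{x^TH_Tx=0\}$, where $H_T=\Pi_{V_S}-\Pi_{V_T}$, $|T|=s$, and $T\ne S$. At almost every boundary point, the normal is parallel to $H_Tx\neq0$ for one such quadric through $x$.

Put $R=S\cap T$ and $\tilde a_i=\Pi_{V_R}^\perp a_i$. The kernel of $H_T$ is $V_R\oplus V_{S\cup T}^\perp$. Its range therefore has the basis $\{\tilde a_i:i\in S\triangle T\}$. By Cramer's rule,
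$$\tilde a_i=a_i-\sum_{r\in R}\beta_{ri}a_r,\qquad\text{with every }\beta_{ri}\ne0.$$

If $|S\triangle T|\ge4$, then $H_T$ has rank at least four, so its quadric contains no hyperplane. Its range involves all the columns indexed by $S\cup T$. Hence $\{x:H_Tx\in V_\Lambda\}$ is a proper subspace whenever $|\Lambda|\le s$. Such a subspace meets the quadric in a set of zero area.

If $S\triangle T=\{i,j\}$, the quadric consists of two hyperplanes, with normals $\tilde a_i/\|\tilde a_i\|\pm\tilde a_j/\|\tilde a_j\|$. These normals have $s+1$ nonzero coefficients provided that
$$\beta_{ri}^2\|\tilde a_j\|^2\ne\beta_{rj}^2\|\tilde a_i\|^2\qquad\text{for all }r\in R.$$
The difference of the two sides is a rational function of $A$. It is not identically zero, as is seen by taking $a_j\perp V_R$ and $\beta_{ri}\ne0$. Thus C.2 holds for almost every $A$, and Theorem 1 applies.

For orthonormal columns and $s\ge2$, take $i\in S$, $j\notin S$, and $W=V_{\{i,j\}}$, with coordinates $(y_i,y_j)$. Near $(1,1)$, the function $\rho_W$ vanishes for $y_i<y_j$ and is bounded away from zero for $y_i>y_j$. Lemma 1 with $v=a_i$ completes the proof. ∎

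*Proposition 4.* By the optimality conditions, $P_{S,\chi}$ consists of the points $x=A_Sb+r$ with
$$\chi_ib_i\ge0\ \ (i\in S),\qquad A_S^Tr=\lambda\chi,\qquad\|A^Tr\|_\infty\le\lambda.$$
This parametrization is an affine bijection from a product set. For $w=A\eta\ne0$ with $\eta\in\Theta_s$,
$$w^Tx=\sum_{i\in S}(G\eta)_ib_i+w^Tr.$$
Every maximizer has $b_i=0$ whenever $(G\eta)_i\ne0$. By (7), the vector $G\eta$ has at most $s-1$ zeros. Proposition 1 gives the lower bound on the index.

If $\eta$ is supported in $S$, then $w^Tr$ is constant. If also $\chi_i(G\eta)_i\le0$ for all $i\in S$, then $\nu(P_{S,\chi},w)=\|(G\eta)_S\|_0$.

For $|S|\le s$ and $m\in S$, let $\eta_S$ be $-\chi_m$ times the $m$th column of $G_{SS}^{-1}$. The index is one, and the $m$th entry of the target at $w$ is $\eta_m\ne0$. Theorem 2 excludes an unbiased estimator.

For $|S|>s$ and $L\ge M$, every sign vector gives a region with nonempty interior. Choose a nonzero $s$-sparse $\eta$, supported in $S$, such that $(G\eta)_S$ has $s-1$ zeros. Choose $\chi$ opposite to the signs of its remaining entries. The index is then $|S|-s+1$. ∎
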